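# Every Non-Manipulable Borel Rejection Test Contains a Black Swan Test

Claude

*Autonomous unpublished manuscript*

### Abstract

An expert who knows nothing can pass many empirical tests by randomizing. Al-Najjar, Pomatto and Sandroni showed that demanding faith in induction is sufficient to prevent this. We determine what is necessary. We consider Borel tests that reject in finite time, with any standard Borel space of reports and any Borel randomization by the expert. Such a test is non-manipulable if and only if it contains a *black swan test*: there is one generalization such that every report is refuted by almost all of its possible counterexamples. Here "almost all" refers to natural density, iterated along a well-founded tree. Hence a class of finitely additive beliefs can be tested in this way exactly when its members share a corresponding principle of induction. No countable bound on the depth of iteration suffices. If the class is convex, contains the countably additive beliefs, and is closed under changes of regime, then it can be tested exactly when it contains no other belief. The proofs rest on a minimax theorem that requires no compactness.

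## 1 Introduction

A scientific claim earns credit by surviving attempts to refute it. Survival means little, however, if a person who knows nothing can arrange to survive. This raises an economic version of Hume's problem. What must a tester assume about the world in order to expose an ignorant expert without endangering a knowledgeable one?

Al-Najjar, Pomatto and Sandroni (2013), henceforth APS, propose that she must assume induction. In their model an expert, Bob, reports to a tester, Alice. If Alice must protect every finitely additive belief, an ignorant Bob can pass her test. If she need only protect beliefs under which a long run of white swans establishes that all swans are white, he cannot. She asks him for a deadline and rejects him if the first black swan arrives after it.

This comparison shows that some restriction on beliefs is needed and that induction is one that works. It leaves open whether an entirely different restriction, enforced by an entirely different test, would work as well. To decide whether falsification needs induction, one has to describe all the non-manipulable tests.

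We give such a description for Borel tests that reject in finite time. Alice may ask Bob for a theory, a deadline, or any other element of a standard Borel space. Bob may draw his answer from any Borel distribution.

Our main result is that the black swan is the only device available to Alice. For every non-manipulable test there is a list of mutually exclusive finite histories such that every report is refuted by almost all of them. These histories are the counterexamples to a generalization, namely that none of them will ever be seen. Conversely, the existence of such a list makes a test non-manipulable. A knowledgeable expert can therefore expect to pass only if he is prepared to dismiss almost all the counterexamples at once. This is a principle of induction. We show that accepting a common principle of this kind is necessary and sufficient for a class of beliefs to be testable, with no assumption on the class.

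The meaning of "almost all" is the substance of the result. In the simplest case it means a set of natural density one. In general the counterexamples are arranged in groups, groups of groups, and so on, and density is taken at each level. We show that this nesting cannot be bounded by any countable ordinal. In particular, the enumerative induction of APS is not necessary. It belongs to the first level of a transfinite hierarchy.

The picture becomes much simpler for classes that are convex, contain all countably additive beliefs, and allow one process to trigger a change of regime in another. In such a class, a single belief that is not countably additive makes every test of the above kind manipulable. Within these classes, the exact condition for falsification is Kolmogorov's axiom.

Section 1.1 discusses earlier work and Section 2 sets out the model. Section 3 characterizes the non-manipulable tests. Section 4 studies how much induction is required, and Section 5 concludes. The appendices contain examples and proofs.

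### 1.1 Related Literature

Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) identify large families of manipulable tests. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct non-manipulable ones. APS, and Pomatto, Al-Najjar and Sandroni (2014), give sufficient conditions for testing finitely additive beliefs, based on induction and on merging respectively. Our black swan tests generalize the deadline test of APS, and our densities iterate the one in their example of a skeptic.

The closest characterization is due to Pomatto (2021). He treats countably additive laws and finite tests, and requires the ignorant expert to fail under a law from the given class. Larsson, Ramdas and Ruf (2026) characterize testable hypotheses through finitely additive measures, in a model without a strategic expert. Holzman (2023), extending Hanneke, Livni and Moran (2021), shows that a win-lose game without a value has a subgame in which the larger number wins. Such a subgame involves only some of Bob's reports. It neither implies non-manipulability nor restricts the beliefs that can pass.

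Several mathematical ideas are borrowed. Transfinite limits that respect integration go back to Mokobodzki (see Meyer (1973) and Louveau (1986)), and our minimax theorem is a relative of that work. Its proof uses Choquet's capacitability theorem, which Vovk (2009) applied to sequential forecasting. Solecki (2000) characterizes the universally measurable filters that obey Fatou's lemma by a forbidden configuration. Hrušák (2017) shows that analytic P-ideals with this property reduce to ordinary density. The link between iterated filters and Baire classes, used for Theorem 3, comes from Katětov (1972); see also Debs and Saint Raymond (2009).

## 2 Basic Concepts

### 2.1 Setup

Let $\Omega=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$, with the product topology. We read 1 as a white swan and 0 as a black swan. For a path $\omega\in\Omega$, the *cylinder* $\omega^t$ consists of the paths that share its first $t$ outcomes. Events are Borel sets.

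A *belief* is a finitely additive probability on the events. The set of beliefs is $\Delta$, and $\Delta_\sigma$ is the subset of countably additive ones. The law of a fair coin is $\lambda$. We write $\omega+x$ for coordinatewise addition modulo 2.

### 2.2 Induction

A *tree* $\Gamma$ is a nonempty set of finite sequences of positive integers that is closed under initial segments and has no infinite branch. We require that each node $u$ either is a *leaf*, with no successors, or has all the successors $(u,1),(u,2),\dots$. Leaves have rank 0. The rank of any other node is the least ordinal exceeding the ranks of its successors. The *order* of $\Gamma$ is the rank of its root, a countable ordinal.

Let $L$ be the set of leaves. For a bounded function $g$ on $L$, put $D_\ell g=g(\ell)$ at each leaf $\ell$. At every other node, put

$$D_u g=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N D_{(u,n)}\,g. \tag{1}$$

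Write $Dg$ for the value at the root, and $D(A)=D\mathbf 1_A$ for $A\subseteq L$. Call $A$ *large* if $D(A)=1$. For the tree of order one, the large sets are those of natural density one. For any tree of positive order, a set that omits only finitely many leaves is large.

**Definition 1** A *catalogue* is a tree of positive order together with pairwise disjoint cylinders $(C_\ell)_{\ell\in L}$. For $A\subseteq L$, let $C_A=\bigcup_{\ell\in A}C_\ell$.

A catalogue lists the possible counterexamples to the generalization $G=\Omega\setminus C_L$. Its order is that of its tree.

**Definition 2** A belief $P$ is *$\epsilon$-inductive* for a catalogue if $P(C_A)\le\epsilon$ for some large set $A$.

To see why this is a form of induction, let $G_t$ be the event that no counterexample has appeared by period $t$. The set $A_t$ of counterexamples longer than $t$ is large, and

$$P(C_{A_t})=P(G_t)-P(G).$$

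When $P(G_t)$ is bounded away from zero, this difference vanishes exactly when $P(G\mid G_t)\to1$. For "all swans are white," its vanishing is the property that APS derive from their definition of induction and use in their test. Definition 2 asks for the same confidence, but lets Bob set aside a negligible family of counterexamples. A countably additive belief is $\epsilon$-inductive for every catalogue and every $\epsilon>0$.

For an example of order two, let $C_{(i,j)}$ say that the first two black swans arrive at dates $i$ and $i+j$. The generalization is "there is at most one black swan." For any number $n$ and function $h$, the set $\{(i,j):i>n,\ j>h(i)\}$ is large. Bob may thus name a deadline for the first black swan and, should it be missed, a new deadline for the second.

### 2.3 Empirical tests

Alice commits to a test. Bob then sends a report, before any outcome is observed.

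**Definition 3** A *test* $T$ consists of a nonempty standard Borel space $M$ of reports and a Borel set $R\subseteq M\times\Omega$. Report $m$ is rejected on the section $R_m$. The test is a *rejection test* if every $R_m$ is open. It *protects* $\Lambda\subseteq\Delta$ *at level* $\epsilon$ if every $P\in\Lambda$ has a report $m$ with $P(R_m)\le\epsilon$.

Openness means that rejection, when it occurs, occurs in finite time. Protection is control of the type-I error. The usual Borel tests of countably additive theories have $M=\Delta_\sigma$, and the informed expert sends $m=P$. The deadline test has $M=\mathbb N$.

### 2.4 Strategic forecasting

A *strategy* is a countably additive Borel probability $\zeta$ on $M$. Its probability of rejection on a path $\omega$ is $r_\zeta(\omega)=\zeta(\{m:\omega\in R_m\})$.

**Definition 4** The *power* of $T$ is

$$v(T)=\inf_\zeta\ \sup_{\omega\in\Omega} r_\zeta(\omega).$$

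The test is *non-manipulable* if $v(T)=1$. It can be *manipulated with probability* $p$ if some strategy has $r_\zeta\le1-p$ on every path.

For a rejection test, $r_\zeta$ is lower semicontinuous by Fatou's lemma. Non-manipulability then means that, for every strategy and every $\delta>0$, some finite history rejects Bob with probability above $1-\delta$.

APS allow tests that are not measurable in the report, and confine Bob to finitely supported strategies. We require measurability and allow all Borel strategies, as Olszewski and Sandroni (2009) do. Example 1 shows that the choice of strategies matters.

## 3 Black swans and falsification

**Definition 5** In the *black swan test* of a catalogue, Bob reports a large set $A$ and is rejected on $C_A$. A test $T$ *contains* this black swan test if, for every report $m$ of $T$, the set $\{\ell:C_\ell\subseteq R_m\}$ is large.

The large sets form a Borel subset of $\{0,1\}^L$, so a black swan test is a rejection test. If $T$ contains it, then every report in $T$ can be replaced by a report in the black swan test with a smaller rejection set.

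**Theorem 1** *A rejection test is non-manipulable if and only if it contains a black swan test.*

**Corollary 1** *Let $\Lambda$ be any set of beliefs and let $\epsilon\in[0,1)$. Some non-manipulable rejection test protects $\Lambda$ at level $\epsilon$ if and only if there is a catalogue for which every belief in $\Lambda$ is $\epsilon$-inductive.*

The catalogue depends on the test alone. It serves for all reports and all strategies. However elaborate Alice's test may be, she can discard every ground for rejection except the counterexamples to one generalization. The test remains non-manipulable, and no informed expert is made worse off.

Theorem 1 rests on a formula for the power of an arbitrary rejection test.

**Definition 6** A *scenario* $S$ is a tree with a path $\omega_\ell$ attached to each leaf. The weight it gives to an event $E$ is $S(E)=D(\{\ell:\omega_\ell\in E\})$.

**Theorem 2** *For every rejection test $T$,*

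$$v(T)=\max_S\ \inf_{m\in M}S(R_m), \tag{2}$$

*where the maximum is over all scenarios.*

The scenario of order one whose $n$-th path has its first black swan at date $n$ describes Hume's skeptic. It gives weight one to the arrival of a black swan and weight zero to its arrival by any given date. Theorem 2 says that this doubt, suitably iterated, accounts for all the power of any rejection test.

Neither of the familiar kinds of mixed strategy for Nature can replace scenarios in (2). Countably additive laws give the value zero for the deadline test, whose power is one. Finitely additive laws can give the value one for a test whose power is nearly zero (Example 1).

The proof of Theorem 2 treats Nature's guarantee as a function of the set of reports open to Bob. On compact sets of rejection patterns, Fan's minimax theorem applies. Scenarios that work against an increasing sequence of sets can be joined under a new root, and the result works against the union. These two facts bring the problem within reach of Choquet's theorem.

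To obtain Theorem 1, we use a random translation to show that Nature can confine herself to a closed nowhere dense set of paths. Outside that set there is room to place disjoint cylinders converging to each path of her scenario. These cylinders form the catalogue.

## 4 How much induction is required

Corollary 1 allows catalogues of any countable order. One might hope that order one, or some other fixed order, always suffices. It does not.

**Theorem 3** *For every countable ordinal $\alpha\ge1$ there is a set of beliefs $\Lambda\supseteq\Delta_\sigma$ with the following properties.*

1. *There is a catalogue for "all swans are white" whose black swan test protects $\Lambda$ at every level $\epsilon>0$.*
2. *For every catalogue of order at most $\alpha$, whatever its generalization, some $P\in\Lambda$ has $P(C_A)=1$ for all large $A$.*

So $\Lambda$ can be tested, but no test that protects it at a level below one contains a black swan test of order at most $\alpha$. Already for $\alpha=1$, and for every path $\omega$, the class contains a belief with $P(\omega^t)=1$ for all $t$ and $P(\{\omega\})=0$. There is no path along which all its members are inductive in the sense of APS.

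Such classes tolerate one pattern of doubt while excluding another. This becomes impossible if beliefs may be combined in the following natural way. A *stopping time* is a map $\tau:\Omega\to\mathbb N\cup\{\infty\}$ such that each event $\{\tau=n\}$, $n\in\mathbb N$, depends only on the first $n$ outcomes.

**Definition 7** A set $\Lambda\subseteq\Delta$ is *closed under changes of regime* if the following holds. Let $\tau$ be a stopping time and let $P,Q_\infty,Q_1,Q_2,\ldots\in\Lambda$, where each $Q_n$ agrees with $Q_\infty$ on cylinders of length $n$. Then $\Lambda$ contains the belief

$$E\longmapsto\int Q_{\tau(x)}(E)\,dP(x). \tag{3}$$

In (3), a background process with law $P$ runs alongside the data. The data follow $Q_\infty$ until the background process gives a signal. If the signal comes at date $n$, they continue according to $Q_n$. Both $\Delta_\sigma$ and $\Delta$ are closed under this operation.

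**Theorem 4** *Let $\Lambda\supseteq\Delta_\sigma$ be convex and closed under changes of regime, and let $\epsilon\in(0,1)$.*

1. *If $\Lambda=\Delta_\sigma$, some non-manipulable rejection test protects $\Lambda$ at level $\epsilon$.*
2. *Otherwise, every rejection test that protects $\Lambda$ at level $\epsilon$ can be manipulated with probability $1-\epsilon-\delta$, for every $\delta\in(0,1-\epsilon]$.*

The first part is known from Olszewski and Sandroni (2009) and APS. The second reaches the bound that APS obtain when all of $\Delta$ must be protected, but it starts from one failure of countable additivity, however small. Repeated changes of regime amplify that failure and allow the class to imitate any scenario. Theorem 2 then applies.

Rejection in finite time is essential. Example 2 shows that Theorems 1, 2 and 4 fail for tests that may wait forever to reject.

## 5 Conclusion

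Among Borel tests that reject in finite time, non-manipulability has a single source. The tester fixes a generalization, and every report must rule out almost all of its counterexamples. In this sense falsification under incentive problems does require induction. The required principle can be much weaker than enumerative induction, and the principles needed have no countable bound on their order. For convex classes that contain the standard theories and are closed under changes of regime, the requirement is exactly countable additivity.

## 6 Appendix: Examples

**Example 1.** Fix $\epsilon>0$. Let $O$ be a dense open set with $\lambda(O)<\epsilon$, obtained by covering a countable dense set with small cylinders. Take $M=\Omega$ and $R_m=O+m$. By Fubini's theorem, this test protects $\Delta_\sigma$ at level $\epsilon$.

Any finitely many rejection sets have a cylinder in common. So every finitely supported strategy is rejected with certainty on some cylinder. Also, an ultrafilter containing all the sets $R_m$ defines a belief that gives each of them probability one. Yet the strategy $\zeta=\lambda$ has $r_\zeta(\omega)=\lambda(O)<\epsilon$ on every path.

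**Example 2.** This is a variant of the global category test of Olszewski and Sandroni (2009). If $\omega$ has infinitely many zeros, let $g_\omega(k)$ be the date of the $k$-th. Take $M=\mathbb N^{\mathbb N}$. Let $R_m$ consist of the paths with infinitely many zeros such that $g_\omega(k)>m(k)$ for infinitely many $k$.

Given $\zeta$, choose a strictly increasing $g$ with $\zeta(\{m:m(k)\ge g(k)\})\le2^{-k}$. By the Borel–Cantelli lemma, the path with zeros at the dates $g(k)$ rejects Bob with probability one. Hence $v(T)=1$. No $R_m$ contains a cylinder, so the test contains no black swan test.

Any countably many sequences are eventually dominated by a single sequence. So every countable set of paths is disjoint from some $R_m$, and the right side of (2) is zero.

Finally, let $\Lambda=\{P\in\Delta:P(R_m)=0\text{ for some }m\}$. The Borel–Cantelli lemma gives $\Delta_\sigma\subseteq\Lambda$. If $m'$ eventually dominates $m$, then $R_{m'}\subseteq R_m$. So any countably many members of $\Lambda$ vanish on a common $R_m$, which makes $\Lambda$ convex and closed under changes of regime. It contains every belief concentrated on a countable set, including beliefs that are not countably additive. Nevertheless the test protects it at level zero.

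## 7 Appendix: Proofs

We use four classical results.

**Fan's theorem** (Fan (1953)). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $f:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_x\sup_y f=\sup_y\min_x f$.

**Choquet's theorem** (Kechris (1995), 30.13). Let $c$ be a $[0,1]$-valued function on all subsets of a compact metric space. Suppose that:

- $c$ is increasing;
- $c(B_k)\to c(B)$ whenever $B_k\uparrow B$;
- every compact $K$ with $c(K)<r$ has an open superset $U$ with $c(U)<r$.

Then $c(Z)=\sup\{c(K):K\subseteq Z\text{ compact}\}$ for every analytic set $Z$.

**Measurable selection** (Kechris (1995), 18.1 and 21.10). A Borel map between standard Borel spaces has analytic range and a universally measurable right inverse on that range.

**The Baire hierarchy** (Kechris (1995), 22.4 and 24.3). For every countable ordinal $\xi$, some Borel subset of $\Omega$ has an indicator that is not of Baire class at most $\xi$.

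**Lemma 1** *For every tree, $D$ is monotone and superadditive, and $D(a+bg)=a+b\,Dg$ for constants $a$ and $b\ge0$. Suppose $g:M\times L\to[0,1]$ is Borel in $m$. Then $m\mapsto Dg(m,\cdot)$ is Borel, and for every Borel probability $\zeta$,*

$$\int Dg(m,\cdot)\,d\zeta(m)\le D\Big(\int g(m,\cdot)\,d\zeta(m)\Big). \tag{4}$$

*The intersection of two large sets is large.*

**Proof.** The listed properties of $D$ hold for $D_\ell$ at each leaf. They are preserved by finite averages and by lower limits, with Fatou's lemma giving (4). Induction on rank proves them at the root. The last claim follows from $\mathbf 1_{A\cap B}\ge\mathbf 1_A+\mathbf 1_B-1$. ∎

We prove Theorem 2 in a more general form. A *scenario in $Y$* is a tree with a point $y_\ell\in Y$ attached to each leaf.

**Proposition 1** *Let $M$ be a nonempty standard Borel space and $Y$ a nonempty separable metric space. Let $f:M\times Y\to[0,1]$ be Borel in $m$ and lower semicontinuous in $y$. Then*

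$$\inf_\zeta\ \sup_{y\in Y}\int f(m,y)\,d\zeta(m)=\max\ \inf_{m\in M}D\big(\ell\mapsto f(m,y_\ell)\big),$$

*where $\zeta$ ranges over Borel probabilities on $M$ and the maximum is over scenarios in $Y$.*

**Proof.** Call the left side $v$. For any scenario and any $\zeta$, inequality (4) gives

$$\inf_m D\big(\ell\mapsto f(m,y_\ell)\big)\le D\Big(\ell\mapsto\int f(m,y_\ell)\,d\zeta\Big)\le\sup_y\int f(m,y)\,d\zeta. \tag{5}$$

So no scenario guarantees more than $v$. We find one that guarantees $v$.

Fix a dense sequence $z_1,z_2,\dots$ in $Y$. By Fatou's lemma, $y\mapsto\int f(m,y)\,d\zeta$ is lower semicontinuous. Its supremum over $Y$ therefore equals its supremum over the $z_i$.

Let $X=[0,1]^{\mathbb N}$. The map $F:M\to X$ given by $F(m)=(f(m,z_i))_i$ is Borel, so $Z=F(M)$ is analytic. For a scenario $S$ in $\mathbb N$, with labels $i(\ell)$, write $S[x]=D(\ell\mapsto x_{i(\ell)})$. For $B\subseteq X$, define

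$$w(B)=\sup_S\ \inf_{x\in B}S[x],\qquad w(\emptyset)=1.$$

The function $w$ is decreasing. It suffices to show that $w(Z)\ge v$ and that the supremum is attained.

*Step 1: increasing unions.* Let $B_k\uparrow B$. Choose $S_k$ with $S_k[x]\ge w(B_k)-1/k$ for all $x\in B_k$. Let $S$ be the scenario with a new root whose $k$-th subtree is $S_k$. Each $x\in B$ lies in $B_k$ for all large $k$. Hence (1) gives

$$S[x]\ge\liminf_k S_k[x]\ge\lim_k w(B_k)\ge w(B).$$

It follows that $w(B)=\lim_k w(B_k)$. Taking $B_k=B$ for all $k$ shows that the supremum defining $w(B)$ is attained.

*Step 2: compact sets.* Let $K\subseteq X$ be compact and nonempty. Let $\nu$ range over the Borel probabilities on $K$, which form a weakly compact convex set. Let $q$ range over the finitely supported probabilities on $\mathbb N$. Fan's theorem gives

$$\min_\nu\ \sup_i\int x_i\,d\nu=\sup_q\ \min_{x\in K}\sum_i q_ix_i. \tag{6}$$

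The argument for (5) shows that $w(K)$ is at most the left side. On the right side, $q$ may be restricted to rational values. A rational $q$ is realized by a scenario of order one with periodic labels, for which $S[x]=\sum_iq_ix_i$. So both sides of (6) equal $w(K)$.

If $a<w(K)$, choose a rational $q$ with $\sum_iq_ix_i>a$ on $K$. The set $U=\{x:\sum_iq_ix_i>a\}$ is open, contains $K$, and satisfies $w(U)\ge a$.

*Step 3: capacitability.* By Steps 1 and 2, the function $c=1-w$ satisfies the hypotheses of Choquet's theorem. (For $K=\emptyset$, take $U=\emptyset$.) Thus

$$w(Z)=\inf\{w(K):K\subseteq Z\text{ compact}\}.$$

Let $K\subseteq Z$ be compact and nonempty, and let $\nu$ attain the minimum in (6). Let $\psi$ be a universally measurable right inverse of $F$. The image $\zeta$ of $\nu$ under $\psi$ is a Borel probability on $M$, and $\int f(m,z_i)\,d\zeta=\int x_i\,d\nu$ for every $i$. Therefore $v\le w(K)$. Taking the infimum over $K$ gives $v\le w(Z)$. ∎

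**Proof of Theorem 2.** Apply Proposition 1 with $Y=\Omega$ and $f(m,\omega)=\mathbf 1_{R_m}(\omega)$. This function is lower semicontinuous in $\omega$ because $R_m$ is open. ∎

**Proof of Theorem 1.** Suppose $T$ contains a black swan test. Choosing a path in each $C_\ell$ gives a scenario with $S(R_m)=1$ for all $m$. By Theorem 2, $v(T)=1$.

Conversely, suppose $v(T)=1$.

*Step 1: a nowhere dense set suffices for Nature.* Theorem 2 gives a scenario $S$, with paths $\omega_\ell$, such that $S(R_m)=1$ for all $m$. Let $O$ be a dense open set with $\lambda(O)<1$. For every path $\omega$ we have $\lambda(\{x:\omega\in O+x\})=\lambda(O)$. So (4) yields

$$\int S(O+x)\,d\lambda(x)\le\lambda(O)<1.$$

Fix $x$ with $S(O+x)<1$, and let $K=\Omega\setminus(O+x)$. This set is nonempty, closed and nowhere dense.

Let $\zeta$ be any strategy. By (4), $D(\ell\mapsto r_\zeta(\omega_\ell))\ge\int S(R_m)\,d\zeta=1$. Suppose that $r_\zeta\le a<1$ on $K$. Then $r_\zeta\le a+(1-a)\mathbf 1_{O+x}$ everywhere, and Lemma 1 gives

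$$D(\ell\mapsto r_\zeta(\omega_\ell))\le a+(1-a)S(O+x)<1,$$

a contradiction. Hence $\sup_{\omega\in K}r_\zeta(\omega)=1$ for every $\zeta$.

Now apply Proposition 1 with $Y=K$. We obtain a tree $\Gamma'$, with density $D'$, and paths $y_\ell\in K$ such that

$$D'(\{\ell:y_\ell\in R_m\})=1\quad\text{for all }m. \tag{7}$$

*Step 2: the catalogue.* Form $\Gamma$ by giving each leaf $\ell$ of $\Gamma'$ the successors $(\ell,k)$, $k\in\mathbb N$. Enumerate these new leaves in a sequence. We choose, in turn, cylinders

$$C_{(\ell,k)}\subseteq (y_\ell)^k\setminus K$$

that are disjoint from those chosen earlier. To see that this is possible, let $W$ be the union of the finitely many earlier cylinders. It is closed and disjoint from $K$. So $(y_\ell)^k\setminus W$ is an open set containing $y_\ell$. Since $K$ is closed and nowhere dense, removing $K$ leaves a nonempty open set, which contains a cylinder.

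*Step 3: containment.* Fix $m$, and let $A=\{(\ell,k):C_{(\ell,k)}\subseteq R_m\}$. Suppose $y_\ell\in R_m$. Since $R_m$ is open, $(y_\ell)^k\subseteq R_m$ for all large $k$. Hence $D_\ell\mathbf 1_A=1$ at the node $\ell$ of $\Gamma$. By monotonicity and (7),

$$D(A)=D'(\ell\mapsto D_\ell\mathbf 1_A)\ge D'(\{\ell:y_\ell\in R_m\})=1.$$

So $T$ contains the black swan test of this catalogue. ∎

**Proof of Corollary 1.** Suppose a non-manipulable rejection test protects $\Lambda$ at level $\epsilon$, and take the catalogue given by Theorem 1. For each $P\in\Lambda$ there are a report $m$ and a large set $A$ with $P(C_A)\le P(R_m)\le\epsilon$.

Conversely, suppose every belief in $\Lambda$ is $\epsilon$-inductive for a catalogue. Then its black swan test protects $\Lambda$ at level $\epsilon$. This test contains itself, so it is non-manipulable. ∎

**Proof of Theorem 3.** *Step 1: bounded order gives bounded Baire class.* Consider the functions

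$$x\longmapsto D(\{\ell:x\in H_\ell\}), \tag{8}$$

where the tree has order at most $\alpha$ and the sets $H_\ell\subseteq\Omega$ are clopen. Finite averages and finite minima do not raise the Baire class. Hence the lower limit of a sequence of functions of class at most $\xi$ has class at most $\xi+2$. Put $\xi(0)=0$ and $\xi(\beta)=(\sup_{\beta'<\beta}\xi(\beta'))+2$. By induction, every function (8) has class at most the countable ordinal $\xi(\alpha)$. So there is a Borel set $H$ whose indicator is not of the form (8).

*Step 2: a tree that represents $H$.* Say that a tree and clopen sets $(H_j)$, indexed by its leaves, *represent* an event $E$ if the set

$$B(x)=\{j:x\in H_j\}$$

is large for $x\in E$ and has large complement for $x\notin E$. A clopen set is represented by the tree of order zero.

Suppose that each $E_n$ is represented and that $\mathbf 1_{E_n}\to\mathbf 1_E$ pointwise. Join the representations under a new root. For each $x$, either $B(x)$ has density one in all but finitely many subtrees, or its complement does, according as $x\in E$ or not. So $E$ is represented. By the monotone class theorem, every Borel set is represented.

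Fix a representation of $H$, with tree $\Gamma^*$ and leaves $L^*$. Since $H$ is not clopen, $\Gamma^*$ has positive order and $L^*$ is countably infinite.

*Step 3: the class.* Assign to the leaves of $\Gamma^*$, bijectively, the cylinders "the first black swan arrives at date $n$," $n\in\mathbb N$. This gives a catalogue $(C^*_j)$ for "all swans are white." Define

$$\Lambda=\big\{P\in\Delta:\ \inf\{P(C^*_B):B\subseteq L^*\text{ large}\}=0\big\}.$$

Then $\Lambda\supseteq\Delta_\sigma$, and property 1 holds.

*Step 4: property 2.* Take any catalogue $(C_\ell)_{\ell\in L}$ of order at most $\alpha$, with density $D$. Choose $\omega_\ell\in C_\ell$, and for $B\subseteq L^*$ put

$$\varphi(B)=D(\{\ell:\omega_\ell\in C^*_B\}).$$

Suppose that $\varphi(B)=1$ for every large $B\subseteq L^*$. By superadditivity, $\varphi(B)+\varphi(L^*\setminus B)\le1$. So $\varphi$ vanishes on complements of large sets, and

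$$\varphi(B(x))=\mathbf 1_H(x)\quad\text{for all }x.$$

Each $\omega_\ell$ lies in at most one $C^*_j$. Thus $\{x:\omega_\ell\in C^*_{B(x)}\}$ is either empty or one of the clopen sets $H_j$. This puts $\mathbf 1_H$ in the form (8), a contradiction.

There is therefore a large $B\subseteq L^*$ with $\varphi(B)<1$. By monotonicity, every large $A\subseteq L$ contains a leaf $\ell$ with $\omega_\ell\notin C^*_B$. So the sets $C_A\setminus C^*_B$, for $A$ large, are nonempty. By Lemma 1 they are closed under finite intersections. Extend them to an ultrafilter, and let $P$ be the corresponding $\{0,1\}$-valued belief. Then $P(C^*_B)=0$, so $P\in\Lambda$, while $P(C_A)=1$ for every large $A$. ∎

The next lemma shows how one failure of countable additivity is amplified.

**Lemma 2** *Let $\Lambda\supsetneq\Delta_\sigma$ be convex and closed under changes of regime. For every sequence $(Q_n)$ in $\Lambda$ and every $\eta\in(0,1)$, there is $Q\in\Lambda$ such that*

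$$Q(E)\ge\liminf_n Q_n(E)-\eta\quad\text{for all events }E.$$

**Proof.** We use the fact that, by compactness of $\Omega$, a finitely additive probability on the clopen sets extends to a unique member of $\Delta_\sigma$.

*Step 1: a late signal.* Take $P\in\Lambda\setminus\Delta_\sigma$, and let $\pi\in\Delta_\sigma$ agree with it on clopen sets. Every open set is an increasing union of clopen sets, so $P\ge\pi$ on open sets. If equality held on all of them, outer regularity of $\pi$ would give $P\le\pi$ on all events, and hence $P=\pi$. So some open set $O$ has $\gamma=P(O)-\pi(O)>0$.

Let $\tau(x)$ be the first $t$ with $x^t\subseteq O$, and $\infty$ if there is none. Then

$$P(N<\tau<\infty)=\gamma+\beta_N,\qquad\text{where }\beta_N=\pi(N<\tau<\infty)\downarrow0.$$

For every bounded nonnegative sequence $(a_n)$ and every $N$,

$$\int_{\{N<\tau<\infty\}}a_\tau\,dP\ge\gamma\liminf_n a_n. \tag{9}$$

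Indeed, for each $N'\ge N$, restricting the integral to $\{N'<\tau<\infty\}$ bounds it below by $\gamma\inf_{n>N'}a_n$.

*Step 2: one change of regime.* Passing to a subsequence can only increase $\liminf_nQ_n(E)$. We may therefore assume that $Q_n(C)\to\mu(C)$ for every cylinder $C$, where $\mu\in\Delta_\sigma$. Write $h(E)=\liminf_nQ_n(E)$ and $\theta=\eta/3$. Choose $J\ge1$ with $(1-\gamma)^J\le\theta$. Then choose $N$ so that $\beta=\beta_N$ satisfies

$$\beta\le\theta\gamma,\qquad(1-\beta)^J(1-\theta/2)\ge1-\theta. \tag{10}$$

Suppose $V\in\Lambda$ satisfies

$$V(C)>(1-\theta)\mu(C)\quad\text{for every cylinder }C. \tag{11}$$

Choose $k_1<k_2<\cdots$ so that $(1-\theta)Q_{k_n}(C)\le V(C)$ for each of the finitely many cylinders $C$ of length $n$. There is then $\nu_n\in\Delta_\sigma$ such that

$$Q'_n=(1-\theta)Q_{k_n}+\theta\nu_n$$

agrees with $V$ on those cylinders. By convexity, $Q'_n\in\Lambda$.

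Apply (3) with the background belief $P$ and the stopping time $\tau$. Use $Q'_n$ when $\tau=n$ and $N<n<\infty$, and use $V$ otherwise. By (9), the resulting belief $V'\in\Lambda$ satisfies

$$V'(E)\ge(1-\gamma-\beta)V(E)+\gamma\liminf_nQ'_n(E).$$

For a cylinder $C$, we have $Q'_n(C)=V(C)$ for all large $n$. Therefore

$$V'(C)\ge(1-\beta)V(C), \tag{12}$$

$$V'(E)\ge(1-\gamma-\beta)V(E)+\gamma(1-\theta)h(E). \tag{13}$$

*Step 3: repetition.* Start from $V_0=(1-\theta/2)\mu+(\theta/2)\lambda\in\Delta_\sigma$, and apply Step 2 repeatedly to obtain $V_1,\dots,V_J$. This is legitimate because, for $j\le J$, (10), (12) and $\lambda(C)>0$ give

$$V_j(C)\ge(1-\beta)^jV_0(C)>(1-\theta)\mu(C),$$

which is (11). Iterating (13) and summing the geometric series,

$$V_J(E)\ge(1-\theta)\,\frac{\gamma}{\gamma+\beta}\,\big(1-(1-\gamma-\beta)^J\big)\,h(E)\ge(1-\theta)^3h(E)\ge h(E)-\eta.$$

Take $Q=V_J$. ∎

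**Proof of Theorem 4.** Every black swan test protects $\Delta_\sigma$ at level $\epsilon$, so part 1 follows from Theorem 1.

For part 2, let $T$ protect $\Lambda$ at level $\epsilon$. Let $S$, with paths $\omega_\ell$, attain the maximum in (2). We claim that for every node $u$ and every $\eta\in(0,1)$ there is $Q\in\Lambda$ with

$$Q(E)\ge D_u\big(\ell\mapsto\mathbf 1_E(\omega_\ell)\big)-\eta\quad\text{for all events }E.$$

The proof is by induction on rank. At a leaf $\ell$, take the point mass on $\omega_\ell$. At any other node, choose such beliefs for its successors, with error $\eta/2$. The average of the first $n$ of them belongs to $\Lambda$ by convexity. Apply Lemma 2 to this sequence of averages, with error $\eta/2$. By (1), the resulting belief has the required property.

At the root, we obtain $Q\in\Lambda$ with $Q(E)\ge S(E)-\eta$ for all $E$. Some report $m$ has $Q(R_m)\le\epsilon$. Hence

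$$v(T)\le S(R_m)\le\epsilon+\eta.$$

Since $\eta$ is arbitrary, $v(T)\le\epsilon$. So for every $\delta>0$, some strategy has $r_\zeta\le\epsilon+\delta$ on every path. ∎
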